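# Recovery of Excitatory Networks without Short Cycles from the Lead Matrix and the Noise of an Ornstein-Uhlenbeck Process

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the stationary Ornstein-Uhlenbeck (OU) process $dx=-(I-W)x\,dt+\Sigma\,dw$. It describes $N$ sensors that share one suppression coefficient and are joined by links with nonnegative weights $W$. Cyclicity Analysis summarizes a realization by its skew-symmetric lead matrix $Q$. We ask whether $Q$ and the diffusion matrix $D=\Sigma\Sigma^T/2$ determine $W$ when the graph is unknown.

We prove that they do among all acyclic networks, of any size, degree and coupling strength, provided $D+Q$ is invertible. The network is the unique solution of an explicit system of linear matrix inequalities.

We then consider uniformly stable networks of polynomial volume growth, driven by independent noises of comparable size. One realization of length $O(\eta^{-2}\log N)$ gives every weight to within $\eta$, with no false links. Directed cycles are allowed if their length is at least a constant times $\log(1/\eta)$. This observation time is optimal up to a constant, even among methods that see the entire timed path.

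Among networks with no two-way links but arbitrary other cycles, uniqueness holds if $D$ is invertible and the leading eigenvalue of $D^{-1}Q$ has modulus less than $1$. The constant $1$ is sharp. Among circulant networks with no two-way links, uniqueness holds at every stable coupling strength and for every nonzero diagonal $D$.

# 1. Introduction

Let $N\ge2$. A *network* is an $N\times N$ matrix $W$ with nonnegative entries, zero diagonal and spectral radius less than $1$. It has a *link* $k\to j$ if $W_{jk}>0$. We call it *feed-forward* if it has no directed cycle, and *one-way* if it has no directed cycle of length two.

## 1.1 Cyclicity Analysis of the OU Process

Put $B=I-W$, and let $x(t)$ be the stationary solution of
$$dx(t)=-B\,x(t)\,dt+\Sigma\,dw(t),$$
where $w$ is a standard Wiener process. The *diffusion matrix* is $D=\Sigma\Sigma^T/2$. The stationary covariance $S$ is the unique solution of $BS+SB^T=2D$. This is Kaushik's signal propagation model [1], without the requirement that $B$ be circulant.

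Cyclicity Analysis [2] records the oriented areas swept out by all pairs of components:
$$A(T)=\frac12\int_0^T x\,dx^T-dx\,x^T .$$
These areas do not depend on the parameterization of time. When the process is ergodic, $A(T)/T$ converges almost surely [1] to the *lead matrix*
$$Q=\frac{BS-SB^T}{2}.$$
Multiplying $B$ by a positive constant leaves $Q$ unchanged. Thus nothing is lost by setting the common suppression coefficient $B_{jj}$ equal to $1$.

## 1.2 Problem Statement

Does Cyclicity Analysis recover the network? In [1] this question is addressed through the leading eigenvector of $Q$. Full recovery of the order of the sensors is proved for a uniform ring near instability, with identical noise in every sensor. Unequal noises and multiple incoming links are left as questions.

We address the question for general graphs, using all of $Q$. The entries of $Q$ cannot simply be read as links. A sensor can lead another to which it is not linked, and it can even lead a sensor that drives it (Section 3.1). Nevertheless, we prove the following. In each statement $D$ is given.

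1. **Feed-forward networks (Theorem 3.1).** If $D+Q$ is invertible, at most one feed-forward network has lead matrix $Q$. One convex feasibility problem decides whether it exists and produces it. No sparsity, genericity or weak coupling is assumed.
2. **Feedback (Theorems 4.1–4.4).** For well-conditioned $D$, uniqueness persists among uniformly stable networks whose cycles are longer than a constant independent of $N$. Among all one-way networks it holds if $D$ is invertible and $D^{-1}Q$ has spectral radius below $1$, and this bound is sharp. For nonzero diagonal $D$, it holds among one-way circulant networks, and among uniform rings on $N\ge3$ sensors in unknown order.
3. **One realization (Theorems 5.4 and 5.5).** Assume uniform stability, polynomial volume growth, independent noises of comparable size, and no cycle shorter than a constant times $\log(1/\eta)$. Then $D+A(T)/T$ gives all weights to within $\eta$ once $T$ is of order $\eta^{-2}\log N$. No method can improve this order.

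The noise need not be known in advance, since the quadratic variation is $[x]_T=2TD$. Thus the two terminal matrices $A(T)$ and $[x]_T$, both invariant under time reparameterization, suffice. An observer who stores the whole path could instead rebuild the clock from the running quadratic variation and then estimate $S$. Our results concern how much survives in the summary that Cyclicity Analysis keeps.

## 1.3 Literature Review

### Cyclicity Analysis

Baryshnikov and Schlafly [2] introduced the method for shifted copies of one waveform. Giusti and Lee [3] and Glad and Woolf [4] use oriented areas as pairwise indicators of causal influence. Bhandari [5] develops inference for the antisymmetric part of the lagged covariance, and distinguishes what it measures from structural causality. Manten et al. [6] recover graphs by conditional independence tests on path segments. I know of no earlier theorem that recovers a general acyclic graph from $Q$ and $D$.

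### OU Process

The factorization $B=(D+Q)S^{-1}$ is standard [5, 7]. It recovers $B$ when $S$ is available. From a timed path, Bento, Ibrahimi and Montanari [8] recover sparse drifts in time logarithmic in $N$, under an incoherence condition.

The complementary problem, in which $S$ is known and $Q$ is not, has a developed theory. Dettling et al. [9] identify the drift on a known graph without two-cycles, and Schwank and Drton [10] extend this to nonlinear drifts. Améndola et al. [11] determine which acyclic graphs can be distinguished. Our use of the trace of a square in Theorem 4.2 is adapted from [9].

### Acyclic Graphs

Static linear structural equation models are identifiable when the noise variances are equal or known up to a common factor [12, 13]. Our common suppression coefficient plays a similar role, and our trace comparison is related to the argument of [13]. Bello, Aragam and Ravikumar [14] express acyclicity through a log-determinant. Rey et al. [15] simplify this for nonnegative weights, and their optimization problem remains nonconvex.

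We use the same closed-walk test for acyclicity. The new observation is that fixing $D+Q$ makes $B$ a linear function of $S^{-1}$ and $B^{-1}$ a linear function of $S$. The test then has an exact convex formulation.

# 2. Preliminaries

## 2.1 Linear Algebra

We use $\le$ for the entrywise order and $\preceq$ for the positive semidefinite order. We write $\|Z\|$ for the spectral norm, $\|Z\|_F$ for the Frobenius norm, $\|Z\|_\infty$ for the largest absolute row sum, and $|Z|$ for the largest absolute entry.

We have $|XZ|\le\|X\|_\infty|Z|$. If $X$ is symmetric, then also $|ZX|\le|Z|\,\|X\|_\infty$ and $\|X\|\le\|X\|_\infty$. If $|Z_{jk}|\le X_{jk}$ for all $j,k$, then $\|Z\|\le\|X\|$.

**Theorem 2.1 (Comparison of Covariances).** *Let $S\succ0$ and $P=S^{-1}$. Let $P',S'$ be symmetric matrices with*
$$\begin{pmatrix}P'&I\\ I&S'\end{pmatrix}\succeq0. \tag{2.1}$$
*Then $P'\succ0$ and $S'\succeq P'^{-1}$. The matrix $Y=P'+PS'P-2P$ satisfies*
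$$SY=SP'+S'P-2I,\qquad Y\succeq(P'-P)\,P'^{-1}(P'-P). \tag{2.2}$$
*If $\operatorname{tr}(SY)\le0$, then $P'=P$ and $S'=S$.*

*Proof.* If $P'v=0$, the quadratic form in (2.1) vanishes at $(v,0)$. This vector then lies in the kernel of the block matrix, which forces $v=0$. Hence $P'\succ0$, and the Schur complement gives $S'\succeq P'^{-1}$. The first part of (2.2) is immediate, and the second follows from
$$Y=(P'-P)P'^{-1}(P'-P)+P(S'-P'^{-1})P.$$
If $\operatorname{tr}(SY)\le0$, then $Y=0$, so both summands vanish. ∎

## 2.2 The Lead Matrix

For a network $W$ we put
$$G=B^{-1}=\sum_{n\ge0}W^n,\qquad M=D+Q,\qquad P=S^{-1},$$
the last when $S$ is invertible. Note that $G\ge0$. The network is feed-forward exactly when $G_{jj}=1$ for all $j$.

**Theorem 2.2 (Lead Matrix Factorization).** *Let $D\succeq0$ and let $Q$ be skew-symmetric. A network $W$ has lead matrix $Q$ if and only if $B^{-1}M$ is symmetric, or equivalently*
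$$BQ+QB^T=BD-DB^T. \tag{2.3}$$
*In this case $M=BS$. If $M$ is invertible and a second network $W'$ has the same $D$ and $Q$, then*
$$W-W'=M(P'-P),\qquad \operatorname{tr}\big[(G-G')(W-W')\big]=\operatorname{tr}(SY), \tag{2.4}$$
*with $Y$ as in Theorem 2.1. In particular, this trace is positive unless $W=W'$.*

*Proof.* The symmetric part of $BS$ is $D$, and its skew-symmetric part is the lead matrix. Conversely, suppose $BZ=D+Q$ with $Z$ symmetric. Then $BZ+ZB^T=2D$, so $Z=S$ and the lead matrix is $Q$. Symmetry of $B^{-1}M$ means $MB^T=BM^T$, which is (2.3).

If $M$ is invertible, then $B=MP$ and $G=SM^{-1}$, and likewise for $W'$. Hence $W-W'=B'-B=M(P'-P)$, and
$$(G-G')(B'-B)=GB'+G'B-2I=SP'+S'P-2I=SY.$$
The last assertion follows from Theorem 2.1. ∎

Thus $M$ is invertible exactly when the stationary law is nondegenerate. This is always so if $D\succ0$, since $v^TMv=v^TDv$.

For any network, the solution of $BZ+ZB^T=2R$ is
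$$Z=2\int_0^\infty e^{-tB}Re^{-tB^T}dt=\sum_{a,b\ge0}2^{-a-b}\binom{a+b}{a}W^aR\,(W^T)^b. \tag{2.5}$$

## 2.3 Uniformly Stable Networks

Let $\kappa\ge2$ and $r=1-1/\kappa$. We call the pair $(W,D)$ *$\kappa$-stable* if
$$\|W^n\|\le\kappa r^n\ \text{ for all }n\ge0,\qquad \kappa^{-1}I\preceq D\preceq\kappa I .$$
Every network with $D\succ0$ is $\kappa$-stable for some $\kappa$. In particular, the weights need not be small.

**Theorem 2.3 (Stable Network Bounds).** *A $\kappa$-stable pair satisfies*
$$\|B\|\le\kappa,\qquad\|e^{-tB}\|\le\kappa e^{-t/\kappa},\qquad\kappa^{-2}I\preceq S\preceq\kappa^4I,\qquad\|M\|\le\kappa^5 .$$

*Proof.* We have $\|W\|\le\kappa-1$ and $\|e^{tW}\|\le\kappa e^{rt}$ for $t\ge 0$, which give the first two bounds. The integral in (2.5) gives $\|S\|\le\kappa^4$, and hence the bound on $M=BS$. If $Sv=sv$ with $\|v\|=1$, then $\kappa^{-1}\le v^TDv=s\,v^TBv\le s\kappa$. ∎

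# 3. Cyclicity Analysis of Feed-Forward Networks

## 3.1 Exact Recovery

We first show that the signs of $Q$ can be misleading. For diagonal $D$ with entries $d_j$, equation (2.3) reads
$$2Q_{jk}=d_jW_{kj}-d_kW_{jk}+\sum_lW_{jl}Q_{lk}+\sum_lW_{kl}Q_{jl}. \tag{3.1}$$
Take $D=I$ and the links $1\to2$, $2\to3$, $1\to4$, each of weight $1$. Then $Q_{12}=Q_{14}=\frac12$, $Q_{13}=\frac14$, $Q_{42}=0$ and $Q_{43}=\frac18$. Now add a weak link $3\to4$. By continuity, sensor $4$ still leads sensor $3$, although sensor $3$ drives it.

The matrix as a whole is not misleading.

**Theorem 3.1 (Exact Recovery of Feed-Forward Networks).** *Let $D\succeq0$, let $Q$ be skew-symmetric, and assume $M=D+Q$ is invertible. Consider the following conditions on symmetric matrices $P',S'$.*

1. *The matrix inequality (2.1) holds.*
2. *$MP'$ has diagonal entries $1$ and off-diagonal entries at most $0$.*
3. *$S'M^{-1}$ has diagonal entries $1$ and off-diagonal entries at least $0$.*

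*These conditions have a solution if and only if $Q$ is the lead matrix of a feed-forward network with diffusion matrix $D$. In that case the solution and the network are both unique. The network is $I-MP'$, and its stationary covariance is $S'$.*

*Proof.* For any solution write $B'=MP'=I-W'$ and $G'=S'M^{-1}$. Thus $W'\ge0$, $G'\ge0$ and $G'_{jj}=1$.

First, suppose a feed-forward network $W$ has lead matrix $Q$. Then $(P,S)$ is a solution, because $MP=B$ and $SM^{-1}=G$. For an arbitrary solution we have $SP'=GB'$ and $S'P=G'B$. Therefore
$$(SY)_{jj}=(GB'+G'B-2I)_{jj}=-(GW')_{jj}-(G'W)_{jj}\le0 \tag{3.2}$$
for every $j$. Theorem 2.1 gives $(P',S')=(P,S)$. So there is only one solution, and it determines $W=I-MP'$.

Conversely, let $(P',S')$ be a solution. Since $S'\succeq P'^{-1}$,
$$N\le\operatorname{tr}(S'P')=\operatorname{tr}(G'B')=N-\operatorname{tr}(G'W')\le N .$$
Equality forces $S'=P'^{-1}$, so $G'B'=I$, that is, $G'=I+G'W'$. Iterating gives $G'\ge I+W'+\dots+W'^n$ for every $n$. The diagonal of $G'$ is $1$, so $W'$ has no closed walk. It is therefore nilpotent and is a feed-forward network. Finally, $B'^{-1}M=P'^{-1}$ is symmetric, so $W'$ has lead matrix $Q$ by Theorem 2.2. ∎

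The conditions involve one $2N\times2N$ linear matrix inequality and $O(N^2)$ linear constraints. They replace a search over the $N!$ orders of the sensors. Multiplying $M$ by a positive constant does not change the resulting network.

The theorem also applies in situations where the covariance is unusable. Suppose one observes $x+z$, where $z$ is an unknown, independent, time-reversible stationary OU process. The joint process $(x,z)$ has lead matrix $Q\oplus0$, so by bilinearity $x+z$ has the same mean area rates as $x$. Its covariance is contaminated by $z$. If the injected noise $D$ is known, Theorem 3.1 still returns $W$.

## 3.2 Necessity of the Assumptions

None of the following assumptions can simply be dropped. The examples are checked by substitution in (2.3), which holds for any stable $B$. Let $W_0$ be the chain $1\to2\to3$ with unit weights. With $D=I$ it has $(Q_{12},Q_{13},Q_{23})=(\frac12,\frac14,\frac58)$.

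- **Nonnegative weights.** For $D=I$, a link $1\to2$ of weight $1$ and a link $2\to1$ of weight $-1$ give the same $Q$.
- **Given noise.** The weights $(W_{21},W_{31},W_{32})=(1,\frac14,\frac12)$ with $D=\operatorname{diag}(1,\frac94,1)$ give the lead matrix of $W_0$.
- **Common suppression.** So do the weights $(1,\frac1{40},\frac7{10})$ with $D=I$ and $B=\operatorname{diag}(1,1,\frac12)-W$.
- **Invertibility.** Inject noise only into sensor $1$, and link it to sensors $2$ and $3$ with equal weights. Then $x_2=x_3$, so a link $2\to4$ cannot be distinguished from a link $3\to4$.
- **A restriction on cycles.** For $D=I$, every symmetric network has $Q=0$.

The next chapter examines how far the last restriction can be relaxed.

# 4. Cyclicity Analysis of Networks with Feedback

## 4.1 Long Cycles

**Theorem 4.1 (Uniqueness without Short Cycles).** *For each $\kappa\ge2$ there is an integer $g$, independent of $N$, with the following property. Suppose $(W,D)$ and $(W',D)$ are $\kappa$-stable and neither network has a directed cycle of length less than $g$. If their lead matrices agree, then $W=W'$.*

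*Proof.* Put $\Delta=W-W'$. By (2.2), (2.4) and Theorem 2.3,
$$\sum_{n\ge1}\operatorname{tr}\big[(W^n-W'^n)\Delta\big]=\operatorname{tr}(SY)\ge\kappa^{-4}\|P'-P\|_F^2\ge\kappa^{-14}\|\Delta\|_F^2 .$$
If $n+1<g$, then $\operatorname{tr}W^{n+1}=\operatorname{tr}W'^{n+1}=0$. The $n$-th term then equals $-\operatorname{tr}(W^nW'+W'^nW)$, which is at most $0$. For the other terms, the identity
$$W^n-W'^n=\sum_{a+b=n-1}W^a\Delta W'^b$$
gives the upper bound $n\kappa^2r^{n-1}\|\Delta\|_F^2$. Choose $g$ with $\sum_{n\ge g-1}n\kappa^2r^{n-1}<\kappa^{-14}$. Then $\Delta=0$. ∎

## 4.2 Short Cycles

For $D\succ0$, let $\lambda=\|D^{-1/2}QD^{-1/2}\|$. This is the modulus of the leading eigenvalue of $D^{-1}Q$.

**Theorem 4.2 (Sharp Leading Eigenvalue Threshold).** *If $D\succ0$ and $\lambda<1$, at most one one-way network has lead matrix $Q$. For every $c>1$, there are two one-way networks on four sensors with different graphs which, for $D=I$, have the same lead matrix, and for which $\lambda<c$.*

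*Proof.* Let $W,W'$ be one-way networks with lead matrix $Q$, and put $\Delta=W-W'$. Then $\operatorname{tr}\Delta^2=-2\operatorname{tr}(WW')\le0$. Let $K=D^{-1/2}QD^{-1/2}$ and $X=D^{1/2}(P'-P)D^{1/2}$. By (2.4), $\Delta$ is similar to $(I+K)X$. Since $K$ is skew-symmetric and $X$ is symmetric,
$$\operatorname{tr}\Delta^2=\|X\|_F^2+\operatorname{tr}(KXKX)\ge(1-\lambda^2)\|X\|_F^2 .$$
If $\lambda<1$, then $X=0$ and $W=W'$.

We now prove sharpness. Let $N=4$ and $D=I$. Let $\mathcal V$ be the space of matrices supported on the six positions $21,43,31,14,42,23$. No two of these are transposes of each other. Define a linear map from $\mathcal V$ to the skew-symmetric matrices by
$$L_Q(V)=V^T-V+VQ+QV^T .$$
By (3.1), a network $V\in\mathcal V$ has lead matrix $Q$ exactly when $L_Q(V)=2Q$.

Let $W(q,\epsilon)\in\mathcal V$ have entries $2q$ at positions $21,43$ and $\epsilon$ at the other four. The matrix $W(1,0)$ is nilpotent. So $W(q,\epsilon)$ is a network for $q$ near $1$ and small $\epsilon\ge0$, and its lead matrix $Q(q,\epsilon)$ is continuous in $(q,\epsilon)$.

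At $\epsilon=0$, the only nonzero entries of $Q$ above the diagonal are $Q_{12}=Q_{34}=q$. The entries of $L_Q(V)$ at positions $12,34,13,41,24,32$ are then
$$V_{21},\quad V_{43},\quad V_{31}-qV_{14},\quad V_{14}-qV_{42},\quad V_{42}+qV_{23},\quad V_{23}+qV_{31}.$$
In these coordinates $\det L_Q=1-q^4$. At $q=1$ the kernel is spanned by the matrix $V^*$ with
$$V^*_{31}=V^*_{14}=V^*_{42}=1,\qquad V^*_{23}=-1,\qquad V^*_{21}=V^*_{43}=0 .$$

The determinant changes sign at $q=1$. By the intermediate value theorem, there are positive $\epsilon_n\to0$ and $q_n\to1$ such that $L_{Q(q_n,\epsilon_n)}$ has a kernel vector $V_n$ with $|V_n|=1$. After changing signs and passing to a subsequence, $V_n\to V^*$. For large $n$ put
$$W_n'=W(q_n,\epsilon_n)-\frac{\epsilon_n}{(V_n)_{23}}\,V_n .$$
Its entry at position $23$ is zero, and its other five entries are positive. It tends to $W(1,0)$, so it is eventually a one-way network. It has the same lead matrix as $W(q_n,\epsilon_n)$ but lacks the link $3\to2$. Finally, $\|Q(q_n,\epsilon_n)\|\to1$. ∎

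## 4.3 The Cyclic OU Process

A ring near instability can have large $\lambda$, and noise in only a few sensors makes $D$ singular. These cases are central in [1] and need separate arguments.

**Theorem 4.3 (Uniqueness of One-Way Circulant Networks).** *Let $D\succeq0$ be diagonal and nonzero. Two one-way circulant networks with the same lead matrix are equal.*

*Proof.* Average (2.3) over conjugation by the $N$ cyclic shifts. This replaces $D$ by $\bar dI$ with $\bar d>0$, and $Q$ by a circulant matrix $\bar Q$. Circulant matrices commute, so
$$(B+B^T)\bar Q=\bar d\,(B-B^T),\qquad(B'+B'^T)\bar Q=\bar d\,(B'-B'^T).$$
Eliminating $\bar Q$ gives $BB'^T=B^TB'$. With $\Delta=W-W'$, this becomes
$$\Delta^T-\Delta=W\Delta^T-W^T\Delta .$$
Let $\sigma$ be the sum of the absolute entries of $\Delta$. Both networks are one-way, so $\Delta_{jk}\Delta_{kj}\le0$. Hence the absolute entries on the left sum to $2\sigma$. Every row and column of $W$ sums to its spectral radius $\rho<1$, so those on the right sum to at most $2\rho\sigma$. Thus $\sigma=0$. ∎

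A *uniform ring* is a network $\rho U$, where $0<\rho<1$ and $U$ is the permutation matrix of any $N$-cycle. The order of its sensors is not given.

**Theorem 4.4 (Uniqueness of Uniform Rings in Unknown Order).** *Let $N\ge3$, and let $D\succeq0$ be diagonal and nonzero. Two uniform rings with the same lead matrix are equal.*

*Proof.* Let the rings be $W=\rho U$ and $W'=\rho'U'$. First, we show that $\rho=\rho'$. Put $u=M^T\mathbf 1$ and $v=M\mathbf 1$. Applying $BM^T=MB^T$ to $\mathbf 1$ gives $\rho Uu=u-(1-\rho)v$. Taking squared norms gives
$$(1-\rho)\big(\|u\|^2-\|v\|^2\big)=2\big(\|u\|^2-u^Tv\big).$$
The same equation holds for $\rho'$. Suppose $\rho\ne\rho'$. Then $\|u\|^2=\|v\|^2=u^Tv$, so $u=v=D\mathbf 1$ and $Uu=u$. Hence $D=dI$. By (2.3), $Q=d(B+B^T)^{-1}(B-B^T)$, and so
$$\|Q\|_F^2=d^2\sum_{m=1}^N\left(\frac{\rho\sin(2\pi m/N)}{1-\rho\cos(2\pi m/N)}\right)^2 .$$
For $N\ge3$ this is strictly increasing in $\rho$, a contradiction.

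Next, we show that $M$ is invertible. Choose $s$ with $d_s>0$. If $y^TSy=0$, then the integral in (2.5) gives $y^Te^{-tB}e_s=0$ for all $t\ge0$. Hence $y^TU^ne_s=0$ for all $n$, and $y=0$.

Finally, every entry of $G=(1-\rho^N)^{-1}\sum_{n=0}^{N-1}\rho^nU^n$ is at least $\rho^{N-1}/(1-\rho^N)$. Therefore
$$\operatorname{tr}(GW')\ge\frac{N\rho^N}{1-\rho^N}=\operatorname{tr}(GW).$$
Likewise $\operatorname{tr}(G'W)\ge\operatorname{tr}(G'W')$. The trace in (2.4) is thus at most $0$, and $W=W'$. ∎

For the full lead matrix, Theorem 4.3 treats both situations raised at the end of [1], namely unequal noises and several incoming one-way links. Theorem 4.4 shows that a single noisy sensor determines the whole cyclic order. In that case the experiments in [1] recover only part of the order from the leading eigenvector.

# 5. Recovery from One Realization

In this chapter the data are
$$\widehat M=D+\frac{A(T)}{T}=\frac{\frac12[x]_T+A(T)}{T}.$$
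The symmetric part of $\widehat M$ is exactly $D$. The letters $c,C,C_1,C_2$ denote positive constants that depend only on $\kappa$. The values of $c$ and $C$ may change between occurrences.

## 5.1 Spatial Networks

We call a $\kappa$-stable pair *$\kappa$-spatial* if $D$ is diagonal and each ball of radius $n$ contains at most $\kappa(1+n)^\kappa$ sensors. Distance is measured along links, ignoring their directions. The growth condition holds, for example, for sensors on a lattice or torus of fixed dimension with links of bounded range. Our procedure will not be given the positions.

Theorem 3.1 used only the sum over $j$ of (3.2). Summing would accumulate the statistical errors of all $N$ sensors. Part (ii) below lets us use the inequalities locally instead. Its proof uses the exponential conjugation of Combes and Thomas [16].

**Theorem 5.1 (Spatial Network Estimates).** *Let $(W,D)$ be $\kappa$-spatial.*

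*(i) The quantities $\sum_n\|W^n\|_\infty$, $\sum_n\|(W^T)^n\|_\infty$, $\|G\|_\infty$, $\|S\|_\infty$ and $\|P\|_\infty$ are at most $C$.*

*(ii) If $Y\succeq0$, $\beta\ge0$ and $(SY)_{kk}\le\beta$ for all $k$, then $Y_{jj}\le C\beta$ for all $j$.*

*(iii) If $0\le\widetilde W\le W$ and $|W-\widetilde W|\le\tau$, then $(\widetilde W,D)$ is $\kappa$-spatial. Its matrices $\widetilde G,\widetilde P$ satisfy $\|\widetilde G-G\|_\infty\le C_1\tau$ and $\|\widetilde P-P\|_\infty\le C_1\tau$.*

*Proof.* Each row and column of $W^n$ has at most $\kappa(1+n)^\kappa$ nonzero entries, each at most $\kappa r^n$. This bounds the two sums, and hence $\|G\|_\infty$.

Fix $j$. Put $f(k)=\min\{\operatorname{dist}(j,k),N\}$ and $F=\operatorname{diag}(e^{-\theta f(k)})$, with $\theta>0$ to be chosen. Let $S_n$ be the sum of the terms with $a+b=n$ in (2.5), for $R=D$. Then $S_n\ge0$ and $\|S_n\|\le\kappa^3r^n$. Its entries vanish between sensors at distance greater than $n$. Consequently
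$$\|FSF^{-1}-S\|\le\sum_{n\ge0}(e^{\theta n}-1)\,\kappa^3r^n\le\frac1{2\kappa^2},$$
once $\theta$ is small enough in terms of $\kappa$. For this $\theta$,
$$\sum_ke^{-\theta f(k)}\le\sum_{n\ge0}\kappa(1+n)^\kappa e^{-\theta n}+Ne^{-\theta N}\le C. \tag{5.1}$$
By Theorem 2.3, the symmetric part of $FSF^{-1}$ is at least $(2\kappa^2)^{-1}I$. So $FSF^{-1}$ and its inverse $FPF^{-1}$ both have norm at most $C$. Their $j$-th rows give $|S_{jk}|+|P_{jk}|\le Ce^{-\theta f(k)}$. Together with (5.1), this completes (i).

For (ii), we use (5.1) and $FYF\succeq0$:
$$C\beta\ge\operatorname{tr}(F^2SY)=\operatorname{tr}\big[(FSF^{-1})(FYF)\big]\ge\frac{\operatorname{tr}(FYF)}{2\kappa^2}\ge\frac{Y_{jj}}{2\kappa^2}.$$

For (iii), lowering weights cannot increase $\|W^n\|$ or enlarge a ball. So $(\widetilde W,D)$ is $\kappa$-spatial and (i) applies to it. Degrees are bounded, so $V=W-\widetilde W$ satisfies $\|V\|_\infty+\|V^T\|_\infty\le C\tau$. The first bound follows from $G-\widetilde G=GV\widetilde G$. Next, $Z=S-\widetilde S$ solves
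$$\widetilde BZ+Z\widetilde B^T=VS+SV^T .$$
The coefficients in (2.5) are at most $1$, so (i) gives $\|Z\|_\infty\le C\tau$. The second bound follows from $\widetilde P-P=\widetilde PZP$. ∎

## 5.2 The Empirical Lead Matrix

**Theorem 5.2 (Empirical Lead Matrix Concentration).** *For a $\kappa$-stable pair and $0<\delta\le1$,*
$$\mathbb P\big(|\widehat M-M|>\delta\big)\le CN^2e^{-cT\delta^2}.$$

*Proof.* Let $\|u\|\le1$. By Theorem 2.3, the autocovariance of $u^Tx$ at lag $t$ is at most $\kappa^5e^{-|t|/\kappa}$ in modulus. Its covariance operator on $L^2[0,T]$ therefore has eigenvalues $\mu_i\le C$, with $\sum\mu_i\le CT$.

The Karhunen-Loève expansion gives $\int_0^T(u^Tx)^2dt=\sum\mu_i\xi_i^2$, with independent standard Gaussians $\xi_i$. By Bernstein's inequality, this integral differs from its mean by more than $T\delta$ with probability at most
$$2\exp\left(-c\min\left\{\frac{T^2\delta^2}{\sum\mu_i^2},\frac{T\delta}{\max\mu_i}\right\}\right)\le2e^{-cT\delta^2}.$$

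Now write
$$-\int_0^Tx_k\,dx_j=\int_0^Tx_k\,(Bx)_j\,dt-L_T,\qquad L_T=\int_0^Tx_k\,(\Sigma\,dw)_j .$$
The first term on the right has mean $TM_{jk}$. By polarization and $\|B\|\le\kappa$, it is within $T\delta/2$ of its mean outside an event of probability $Ce^{-cT\delta^2}$.

The martingale $L$ has quadratic variation $2D_{jj}\int_0^Tx_k^2\,dt$. This is at most $CT$ outside an event of probability $2e^{-cT}$. The exponential martingale inequality gives
$$\mathbb P\big(|L_T|>T\delta/2,\ [L]_T\le CT\big)\le2e^{-cT\delta^2}.$$
Antisymmetrizing in $j,k$ and taking a union bound proves the claim. ∎

## 5.3 The Recovery Procedure

The procedure works in rounds. A round takes $\widehat M$, a tolerance $\delta$, a current network $\widetilde W$ and an error bound $\tau$. It computes $\widetilde G$ and $\widetilde P$ from $(\widetilde W,D)$. It then seeks matrices $W',G',E$ and symmetric matrices $P',S'$ that satisfy (2.1) and
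$$\begin{gathered}
W'\ge0,\qquad W'_{jj}=0,\qquad G'\ge0,\qquad G'_{jj}\le1+\delta^2,\qquad|E|\le\delta,\\
\|P'-\widetilde P\|_\infty\le C_1\tau,\qquad\|G'-\widetilde G\|_\infty\le C_1\tau,\\
\big|\widehat MP'+E\widetilde P-(I-W')\big|\le C_1\delta\tau,\qquad\big|G'\widehat M+\widetilde GE-S'\big|\le C_1\delta\tau .
\end{gathered} \tag{5.2}$$
This is a semidefinite feasibility problem with $O(N^2)$ unknowns and linear constraints. Pairing entrywise residuals with row-sum bounds follows Cai, Liu and Luo [17]. The unknown $E$ stands for the error $M-\widehat M$. Because the same $E$ appears in both residuals, its first-order effect will cancel.

**Theorem 5.3 (One Round of Recovery).** *Let $(W,D)$ be $\kappa$-spatial and let $0<\delta\le\tau\le\kappa$. Assume*
$$|\widehat M-M|\le\delta,\qquad\max_jG_{jj}\le1+\delta^2,\qquad0\le\widetilde W\le W,\qquad|W-\widetilde W|\le\tau .$$
*Then (2.1) and (5.2) have a solution. Every solution satisfies $|W'-W|\le C_2\sqrt{\delta\tau}$, for a constant $C_2\ge1$.*

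*Proof.* Put $E_0=M-\widehat M$. At $(W',G',E,P',S')=(W,G,E_0,P,S)$, the two residuals in (5.2) are $E_0(\widetilde P-P)$ and $(\widetilde G-G)E_0$. By Theorem 5.1(iii), this is a solution.

Now take any solution. Put $B'=I-W'$ and $H=E-E_0$, so that $|H|\le2\delta$. We have the identities
$$\begin{aligned}
\widehat MP'+E\widetilde P&=MP'+HP-E_0(P'-P)+E(\widetilde P-P),\\
G'\widehat M+\widetilde GE&=G'M+GH-(G'-G)E_0+(\widetilde G-G)E .
\end{aligned}$$
Both $\|P'-P\|_\infty$ and $\|G'-G\|_\infty$ are at most $2C_1\tau$. Hence
$$B'=MP'+HP+R_1,\qquad S'=G'M+GH+R_2,\qquad|R_1|,|R_2|\le4C_1\delta\tau. \tag{5.3}$$
Multiply the first equation on the left by $G$, and the second on the right by $P$. Since $GM=S$ and $MP=B$,
$$SP'=GB'-GHP-GR_1,\qquad S'P=G'B+GHP+R_2P .$$
The terms $GHP$ cancel in the sum. With $Y$ as in Theorem 2.1,
$$SY=GB'+G'B-2I-GR_1+R_2P .$$
The sign constraints give $(GB')_{jj}\le G_{jj}$ and $(G'B)_{jj}\le G'_{jj}$. Thus, by Theorem 5.1(i),
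$$(SY)_{jj}\le2\delta^2+C\delta\tau\le C\delta\tau\quad\text{for every }j.$$
Since $Y\succeq0$, Theorem 5.1(ii) yields $Y_{jj}\le C\delta\tau$.

Finally, $\|P'\|\le\|\widetilde P\|_\infty+C_1\tau\le C$, so (2.2) gives $(P'-P)^2\preceq CY$. Every column of $P'-P$ therefore has Euclidean norm at most $C\sqrt{\delta\tau}$. By (5.3),
$$W-W'=M(P'-P)+HP+R_1 .$$
The entries of the first term are at most $C\sqrt{\delta\tau}$ in modulus, because $\|M\|\le\kappa^5$. Those of the other two are at most $C\delta\le C\sqrt{\delta\tau}$. ∎

We can now define the procedure. Given an accuracy $0<\eta\le\frac12$, put $\delta=\eta/(16C_2^2)$. Start from $\widetilde W=0$ and $\tau=\kappa$. In each round, choose any solution of (2.1) and (5.2), and then replace
$$\widetilde W_{jk}\ \text{ by }\ \max\big\{W'_{jk}-C_2\sqrt{\delta\tau},\,0\big\},\qquad\tau\ \text{ by }\ 2C_2\sqrt{\delta\tau}.$$
After $\lceil\log_2\log_2(4\kappa/\eta)\rceil$ rounds, return the current matrix as $\widehat W$. If a round cannot be carried out, return $0$.

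**Theorem 5.4 (Recovery in Logarithmic Time).** *For each $\kappa\ge2$ there is a constant $C$ with the following property. Let $0<\eta\le\frac12$ and $0<\alpha<1$. Let $(W,D)$ be $\kappa$-spatial, with no directed cycle of length less than $C\log(1/\eta)$. If*
$$T\ge C\,\eta^{-2}\log(N/\alpha),$$
*then, with probability at least $1-\alpha$,*
$$0\le\widehat W\le W\qquad\text{and}\qquad|W-\widehat W|\le\eta/2 .$$
*In particular, if every link has weight at least $\eta$, then $\widehat W$ has exactly the directed graph of $W$.*

*Proof.* By Theorem 5.2, $|\widehat M-M|\le\delta$ with probability at least $1-\alpha$. We work on this event. If all cycles have length at least $g$, then
$$G_{jj}-1\le\sum_{n\ge g}\kappa r^n\le\kappa^2e^{-g/\kappa}.$$
This is at most $\delta^2$ when $g\ge C\log(1/\eta)$.

Initially $0\le\widetilde W\le W$ and $|W-\widetilde W|\le\tau$. Theorem 5.3 shows that the update preserves both properties, as long as $\delta\le\tau\le\kappa$. The update of $\tau$ is $\tau\mapsto\sqrt{\tau\eta/4}$, so after $n$ rounds
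$$\tau=\frac\eta4\left(\frac{4\kappa}{\eta}\right)^{2^{-n}}.$$
This always lies in $[\delta,\kappa]$, and it is at most $\eta/2$ after the last round. ∎

The value of $T$ is not needed. One may normalize $\frac12[x]_T+A(T)$ to have trace $N$. The result is the matrix $\widehat M$ of a constant multiple of $x$, which has the same network and is $\kappa^2$-spatial. With this normalization the procedure is invariant under time reparameterization.

The theorem includes all sufficiently long rings with forward links of bounded range, a fixed stability margin, and comparable noise in every sensor. Their weights and noises may vary from sensor to sensor, and the order of the sensors may be unknown.

## 5.4 Optimality

**Theorem 5.5 (Lower Bound on the Observation Time).** *Let $D=I$ and $0<\eta\le\frac12$. Suppose a method observes the entire timed path on $[0,T]$. Suppose it finds the graph with probability at least $\frac12$ for every network consisting of one link of weight $\eta$. Then*
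$$T\ge4\eta^{-2}\log\frac{N-1}{2}-1 .$$

*Proof.* Take $\Sigma=\sqrt2\,I$, and compare the link $k\to j$ with the empty network, whose covariance is $I$. With the link, the covariance differs from $I$ only in $S_{jk}=S_{kj}=\eta/2$ and $S_{jj}=1+\eta^2/2$. The relative entropy of the initial laws is therefore at most $\eta^2/4$.

By Girsanov's theorem, the paths contribute a further $\frac14\int_0^T\eta^2\,\mathbb E[x_k^2]\,dt=T\eta^2/4$. There are $N(N-1)$ possible links, so Fano's inequality gives
$$\frac12\log\big(N(N-1)\big)\le\frac{(T+1)\eta^2}{4}+\log2 .$$
The claim follows. ∎

These one-link networks are feed-forward and $\kappa$-spatial for every $\kappa\ge2$. So on the class in Theorem 5.4, discarding everything except $A(T)$ and $[x]_T$ costs at most a constant factor in the worst-case observation time.

# 6. Conclusion

For sensors with nonnegative links and a common suppression coefficient, the lead matrix carries more than an order of activation. Together with the noise, it determines any nondegenerate feed-forward network among all feed-forward networks, and a convex problem extracts it. For uniformly stable spatial networks without short cycles, recovery takes an observation time of optimal order.

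Two questions remain open. First, does Theorem 5.4 hold for all graphs of bounded degree? Polynomial growth is used in Theorem 5.1, and that proof does not cover expanders. Second, Section 3.2 shows that unknown unequal suppression coefficients can create spurious links. Which sparsity assumptions, or which higher iterated integrals, remove this ambiguity?
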